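# Inverted Regularization at Inner-level Needs Exponentially Fewer Tasks than Convex Regularization at Outer-level

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax-Meta Regularization trains MAML with a sign-reversed regularizer in the inner loop. Its existing analysis compares upper bounds for the L2-Norm. This leaves open whether the true test error falls, and whether a tuned outer-level regularizer would do as well. We answer both questions for Gaussian quadratic tasks. The inverted step applies a proximal denoiser to the learned initialization, in a metric that is well conditioned even when the loss is not. This gives a criterion under which, for all convex regularizers, a small inverted coefficient lowers the true test error and an ordinary one raises it. Our main result is a separation. With $m$ tasks and an $s$-sparse optimal initialization in dimension $d$, the inverted L1-Norm attains the minimax rate $s\log(ed/s)/m$ at every condition number $\kappa$. For the best convex outer-level regularizer, even with oracle tuning, $s$ is replaced by $\min(\kappa s,d)$. The number of tasks required can therefore be of order $\log d$ in one case and $d$ in the other. We also separate the two-level method from each of its components, and extend the main separation to $K$-shot linear regression.

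## 1. Introduction

Optimization-based meta-learning looks for an initialization from which a new task can be learned in a few gradient steps [6]. When training tasks are scarce, the initialization overfits them. The usual remedy is a penalty in the outer objective.

Wang *et al*. [21] proposed a less obvious one. During meta-training they *subtract* a regularizer from the inner loss, and at meta-testing they remove it. In their experiments the inverted sign helps, the ordinary sign hurts, and an additional outer penalty helps further. For the L2-Norm they prove that an upper bound on the test error decreases under a small inverted coefficient.

A smaller upper bound does not imply a smaller error. It also does not show that the inner level offers anything new, since the inverted step might only imitate an outer penalty. We show that it achieves something that convex outer penalties cannot.

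Suppose that the optimal initialization has at most $s$ nonzero entries, while individual tasks differ from it in all $d$ coordinates. Let the loss be $L$-smooth with condition number $\kappa$, let $v\propto1/m$ be the noise level, and put
$$\psi(k)=k\log(ed/k),\qquad \Psi=\psi(\min\{\kappa s,d\}).$$
We prove the following worst-case test errors, up to absolute constants.

| Regularization type | Test error |
|---|---|
| None | $\asymp Lv\,d$ |
| Ordinary, inner-level, any admissible convex regularizer | $\gtrsim Lv\,d$ |
| Outer-level, best convex regularizer, oracle coefficient | $\asymp Lv\,\Psi$ |
| **Inverted, inner-level, L1-Norm** | $\asymp Lv\,\psi(s)$ |
| Any algorithm | $\gtrsim Lv\,\psi(s)$ |

For $s=2$ and $\kappa=d$, inverted regularization needs of order $\log d$ tasks to reach a fixed error. Every convex outer regularizer needs of order $d$, as many as unregularized MAML. This remains true if the regularizer is chosen from $e^{d/32}$ candidates with knowledge of the Hessian.

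We also characterize when the inverted sign is the right one. Finally, we give a class of problems on which regularizing both levels needs of order $\log d$ tasks, while either level alone needs at least of order $\sqrt d$.

## 2. Related Work

**Meta-learning.** Fallah *et al*. [5] bound the generalization error of MAML through stability, and [21] builds on their argument. Bernacchia [2] shows that a negative inner *learning rate* during training can lower the test loss in linear regression, which is a different mismatch between training and testing. Sparse shared parameters have been studied with an ordinary L1 penalty [22] and with a cardinality constraint [19].

**Meta-Regularization.** Proximal inner loops [14, 24] pull the adapted model toward the initialization in both training and testing. The inverted regularizer of [21] acts only in training. The proximal map we find in it acts on the initialization and is never computed explicitly. We know of no earlier separation in rate between inner-level and outer-level regularization.

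**Limits of convex penalties.** The closest lower bounds concern single-task sparse regression. Zhang *et al*. [23] prove a bound proportional to sparsity times conditioning, without a logarithm, for coordinate-separable penalties, which may depend on the design. Bellec [1] identifies the large-signal bias of seminorm penalties, an effect our construction also uses. Pathak and Ma [13] show that soft-thresholded least squares can beat the oracle-tuned Lasso in estimation error. See also [8] for the preconditioned Lasso and [4] for convex penalties under Gaussian designs.

Our bound needs no separability or homogeneity and has the sharp logarithm. It also covers penalties evaluated at the random adapted weights, as meta-learning requires. The estimators in our upper bounds are relatives of known ones: proximal denoisers [12], and preconditioned or covariance-weighted Lassos [7, 9]. What is new is that the inverted step produces them.

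## 3. Preliminary

We study single-step MAML with the sampling scheme of [5, 21]. Each of $m$ training tasks has a support pool $\mathcal S_i^{\rm in}$ and a query pool $\mathcal S_i^{\rm out}$ of $n$ samples each. The average loss of $w\in\mathbb R^d$ on a set $\mathcal D$ is $\hat{\mathcal L}(w,\mathcal D)$. An *episode* is a task $i$ together with a $K$-element set $\mathcal D\subset\mathcal S_i^{\rm in}$, and $\operatorname{avg}$ denotes the mean over all episodes.

Let $F(w)$ be the expected loss on a new task after one unregularized gradient step of size $\alpha$ on $K$ fresh samples. The *test error* is
$$\mathcal E(w)=F(w)-\min F.$$

We write $\|x\|_A^2=x^\top Ax$, and $\operatorname{dist}_A$ for distance in this norm. Convex functions are finite on $\mathbb R^d$. The letters $c,C$ denote positive absolute constants, and $\xi$ is a standard Gaussian vector.

## 4. Method

### 4.1. Minimax-Meta Regularization

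Let $R$ be a convex inner regularizer with coefficient $\delta$, and put $t=-\alpha\delta$. During training, the adapted model is
$$w_{i,\mathcal D}=w-\alpha\nabla\hat{\mathcal L}(w,\mathcal D)+tg,\qquad g\in\partial R(w).\tag{1}$$
Thus **$t>0$ is inverted and $t<0$ is ordinary**. With an outer regularizer $\Omega$ and $\lambda\ge0$, the objective is
$$\operatorname{avg}\big[\hat{\mathcal L}(w_{i,\mathcal D},\mathcal S_i^{\rm out})+\lambda\Omega(x_{i,\mathcal D})\big].\tag{2}$$
We allow the penalty to be placed on the *adapted weights*, $x_{i,\mathcal D}=w_{i,\mathcal D}$, as in [21], or on the *meta-weights*, $x_{i,\mathcal D}=w$. The objective is minimized over pairs $(w,g)$ with $g\in\partial R(w)$. The learned initialization is denoted $\hat w$.

**Intuition for the Separation.** The inverted step pushes every adapted model outward by $tg$. The outer loop compensates by moving the initialization inward by about the same amount, whatever the curvature of the loss. At meta-testing the push is gone and the shrinkage remains.

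An outer penalty instead competes with the loss, so the displacement it causes is inversely proportional to curvature. A penalty strong enough to remove noise in steep directions moves the solution $\kappa$ times as far in flat ones.

### 4.2. Application to MAML

The algorithm of [21] runs SGD on (2), sampling episodes and query batches. For the L1-Norm it uses $g=\operatorname{sign}(w)$, whose derivative is taken to be zero in backpropagation.

The first-order variant also omits the Jacobian of (1). An *equilibrium* of that variant is a pair $(w,g)$ with
$$\operatorname{avg}\big[\nabla\hat{\mathcal L}(w_{i,\mathcal D},\mathcal S_i^{\rm out})+\lambda g_{i,\mathcal D}\big]=0\quad\text{for some }g_{i,\mathcal D}\in\partial\Omega(x_{i,\mathcal D}).\tag{3}$$

## 5. Theoretical Analysis

Sections 5.1–5.5 use the following model. All proofs are in the Appendix.

**Assumption 1.** *The loss is $\ell(w,z)=\frac12\|w-z\|_H^2$ with $0\prec H\preceq LI$, and $0<\alpha\le\frac1{2L}$.*

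**Assumption 2.** *The task parameters $\theta_i$ are independent $N(\theta,C_1)$. Given $\theta_i$, the samples of task $i$ are independent $N(\theta_i,C_2)$.*

Put $J=I-\alpha H$ and $Q=J^2H$, so that $\frac12I\preceq J\preceq I$ and $\frac14H\preceq Q\preceq H$. Let $\bar z^{\rm in}$ and $\bar z^{\rm out}$ be the means of all support samples and all query samples. Expanding the squares gives
$$\mathcal E(w)=\tfrac12\|w-\theta\|_Q^2,\qquad \operatorname{avg}\hat{\mathcal L}(w_{i,\mathcal D},\mathcal S_i^{\rm out})=\tfrac12\|J(w-y)+tg\|_H^2+\text{const}.\tag{4}$$
Here $y=J^{-1}(\bar z^{\rm out}-\alpha H\bar z^{\rm in})$ is the unregularized MAML solution. It has law $N(\theta,\Sigma)$, where
$$J\Sigma J=\frac{JC_1J}{m}+\frac{C_2+\alpha^2HC_2H}{mn}.\tag{5}$$

Fix $0<\mu\le L$ and put $\kappa=L/\mu$. Let $\mathcal P$ be the class of environments $(\theta,H,C_1,C_2)$ with
$$\|\theta\|_0\le s,\qquad \mu I\preceq H\preceq LI,\qquad C_1\preceq\tau^2I,\qquad C_2\preceq\sigma^2I.$$
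The noise level is $v=(\tau^2+\sigma^2/n)/m>0$. By (5), $J\Sigma J\preceq2vI$ on $\mathcal P$. When $C_1=\tau^2I$ and $C_2=\sigma^2I$, we also have $\Sigma\succeq vI$.

### 5.1. The Learned Initialization

Define the proximal map
$$P_t(x)=\arg\min_w\ \tfrac12\|w-x\|_J^2+tR(w).$$

**Theorem 1** (proximal form). *Let $t>0$.*

*(a) Place any $\Omega$ on the adapted weights. The initializations minimizing (2) are exactly the points $P_t(x)$, where $x$ minimizes (2) without the inner regularizer. In particular, $\hat w=P_t(y)$ when $\lambda=0$.*

*(b) Let $R=\Omega=\|\cdot\|_1$, with $\Omega$ on the meta-weights and $\lambda=\gamma t$ for some $\gamma\ge0$. Fix the data and run SGD with step sizes $\beta_k\to0$, $\sum_k\beta_k=\infty$. The iterates converge in mean square to*
$$\arg\min_w\ \tfrac12\|w-y\|_{W_\gamma}^2+t\|w\|_1,\qquad W_\gamma=(JH+\gamma I)^{-1}Q.$$
*For $\gamma=0$ this point is $P_t(y)$.*

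The metric in $P_t$ is $J$, whose condition number is at most $2$. An outer penalty alone acts in the metric $Q$, whose condition number can be of order $\kappa$.

### 5.2. The Sign of the Inner Regularizer

Call $t<0$ *admissible* if $\frac12\|w\|_J^2+tR(w)$ is strongly convex. For the L2-Norm, this follows from the condition $\delta<\frac1{2\alpha}$ of [21].

**Theorem 2** (sign criterion). *Let $\lambda=0$ and $\Sigma\succ0$, and put $\Lambda=HJ\Sigma+\Sigma JH$. Let $R$ be convex, non-affine and of polynomial growth. The following hold for every $\theta$.*

*(a) If $\Lambda\succeq0$, every admissible $t<0$ gives $\mathbb E\,\mathcal E(\hat w)>\mathbb E\,\mathcal E(y)$.*

*(b) If $\Lambda\succ0$, every sufficiently small $t>0$ gives $\mathbb E\,\mathcal E(\hat w)<\mathbb E\,\mathcal E(y)$.*

*(c) If $\Lambda$ has a negative eigenvalue, some convex quadratic $R$ reverses both inequalities for small $|t|$.*

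*For $R=\frac12\|\cdot\|^2$, the conclusions of (a) and (b) need no condition on $\Lambda$.*

We have $\Lambda\succ0$ whenever $C_1$ and $C_2$ commute with $H$. In that case the sign rule observed in [21] holds for the true test error and for general convex regularizers.

### 5.3. Test Error with Inverted Regularization

**Theorem 3** (minimax optimality). *Let $\lambda=0$ and $t>0$.*

*(a) For every convex $R$ and every environment in $\mathcal P$,*
$$\mathbb E\,\mathcal E(\hat w)\le L\,\mathbb E\operatorname{dist}^2\big(\sqrt{2v}\,\xi,\ t\,\partial R(\theta)\big).$$

*(b) For $R=\|\cdot\|_1$ and $t=\sqrt{8v\log(ed/s)}$,*
$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat w)\le42\,Lv\,\psi(s).$$

*(c) Every algorithm has $\sup_{\mathcal P}\mathbb E\,\mathcal E\ge cLv\,\psi(s)$.*

Neither the bounds nor the choice of $t$ involve $\kappa$. By comparison, unregularized MAML has expected error $\frac12\operatorname{tr}(Q\Sigma)\le Lvd$. This is at least $Lvd/8$ when $H=LI$, $C_1=\tau^2I$ and $C_2=\sigma^2I$. By Theorem 2, ordinary inner regularization only increases it there.

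### 5.4. Test Error with Outer-level Regularization

A *selection rule* assigns a convex function $\Omega_H$ to each Hessian $H$, using at most $e^{d/32}$ different functions in total. The rule may depend on all parameters of the class, and on $m,n,K,\alpha$. A single fixed regularizer is the simplest example.

**Theorem 4** (exact rate of outer regularization). *Let $t=0$, $d\ge1600$ and $2\le s\le d$.*

*(a) For every selection rule and either placement of the penalty, there is an environment in $\mathcal P$ in which, with probability at least $\max\{\frac1{80},\,1-41e^{-c\Psi}\}$,*
$$\mathcal E(\hat w_\lambda)\ge cLv\,\Psi\qquad\text{for all }\lambda\ge0\text{ simultaneously}.$$

*(b) The L1-Norm on the meta-weights, with a suitable fixed $\lambda$, has $\sup_{\mathcal P}\mathbb E\,\mathcal E\le CLv\,\Psi$.*

Part (a) holds along the whole regularization path. It therefore covers cross-validation, and even a choice of $\lambda$ that uses $\theta$. The hard Hessians all have the same spectrum and the same constant diagonal, so standardizing coordinates does not help.

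Together, Theorems 3 and 4 give the separation in Section 1.

### 5.5. Combining the Two Levels

The outer penalty becomes useful when the loss has very flat, very noisy directions. Let $\mathcal P^+\supset\mathcal P$ be the class defined by
$$\|\theta\|_0\le s,\quad \|\operatorname{sign}\theta\|^2_{H^{-1}}\le s/\mu,\quad 0\prec H\preceq LI,\quad C_1\preceq\tau^2I,\quad C_2\preceq\sigma^2(I+\mu H^{-1}).$$
Curvature is now bounded below only along the signal. The term $H^{-1}$ is the form that label noise takes in least squares.

**Theorem 5** (both levels are needed). *Let $d\ge1600$ and $2\le s\le d$.*

*(a) With $t=\sqrt{8v\log(ed/s)}$ and $\lambda=\mu t$, the limit in Theorem 1(b) has $\sup_{\mathcal P^+}\mathbb E\,\mathcal E\le CLv\,\psi(s)$.*

*(b) With $\lambda=0$ and $R$ given by any selection rule,*
$$\sup_{\mathcal P^+}\mathbb E\inf_{t\ge0}\mathcal E(\hat w_t)\ge c\,\frac{\mu\sigma^2d}{mn}.$$

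Take $s=2$, $\kappa=\sqrt d$ and $\tau^2\le\sigma^2/n$. One fixed pair $(t,\lambda)$ then gives error $O(Lv\log d)$ throughout $\mathcal P^+$. By Theorems 4(a) and 5(b), either level alone has worst-case error at least $cLv\sqrt d$, even with oracle tuning.

### 5.6. Non-quadratic Losses and Few-shot Regression

We now drop Assumptions 1 and 2 and use the first-order variant. The upper bound extends to non-quadratic losses that vary between tasks.

**Theorem 6** (non-quadratic tasks). *Let task $i$ have one episode, with support loss $f_i(w-a_i)$ and query loss $h_i(w-b_i)$, where $f_i$ and $h_i$ are even functions. Assume that:*

1. *$\nabla f_i$ is $L_0$-Lipschitz and $\alpha\le\frac1{4L_0}$;*
2. *$h_i$ is $C^2$, and for some $H\succ0$ we have $\|H^{-1}\nabla^2h_i(x)-I\|\le\frac13$ for all $i$ and $x$;*
3. *the pairs $(a_i,b_i)$ are independent and Gaussian, and each component has mean $\theta$ and covariance at most $\nu^2I$.*

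*For $\lambda=0$, $t>0$ and any convex $R$, there is a unique equilibrium. If $\|\theta\|_0\le s$, $R=\|\cdot\|_1$ and $t=\frac52\nu\sqrt{2\log(ed/s)/m}$, then*
$$\mathbb E\|\hat w-\theta\|^2\le200\,\nu^2\psi(s)/m.$$

The support losses need not be convex, and $H$ may have any condition number.

Finally, consider $K$-shot linear regression with squared loss. Inputs are $x\sim N(0,H)$ with $\mu I\preceq H\preceq LI$. Labels are $\langle x,\theta_i\rangle+N(0,\sigma_0^2)$, where $\theta_i\sim N(\theta,\tau^2I)$ and $\tau>0$. The Gaussian fourth-moment formula gives
$$\mathcal E(w)=\tfrac12\|w-\theta\|_{Q_K}^2,\qquad Q_K=Q+\tfrac{\alpha^2}K\big(H^3+\operatorname{tr}(H^2)H\big).$$
Hence $\mathcal E(w)\asymp(1+\alpha^2\operatorname{tr}(H^2)/K)\,\|w-\theta\|_H^2$, with the same prefactor for every method.

**Theorem 7** (separation in few-shot regression). *Let $d\ge1600$, $2\le s\le d$, $1\le K\le n$ and $\alpha\le\frac1{6L}$. Suppose $n\ge C(\kappa+d)\big(d+\log m+\sigma_0^2/(L\tau^2)\big)$.*

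*(a) Let $R=\|\cdot\|_1$, $t=5\tau\sqrt{\log(ed/s)/m}$ and $\lambda=0$. For every $H$ and every $s$-sparse $\theta$, with probability at least $0.99$, first-order SGD with step sizes as in Theorem 1 converges to a point with*
$$\|\hat w-\theta\|_H^2\le CL\tau^2\psi(s)/m.$$

*(b) Let $t=0$. For every selection rule and either placement, there are $H$ and an $s$-sparse $\theta$ such that, with probability at least $\max\{0.01,\,0.99-40e^{-c\Psi}\}$, every equilibrium for every $\lambda\ge0$ has*
$$\|\hat w-\theta\|_H^2\ge cL\tau^2\Psi/m.$$

## 6. Conclusion

Inverted inner-level regularization denoises the initialization in a nearly Euclidean metric. For sparse initializations it is minimax optimal at every condition number, while convex outer regularizers pay for $\kappa s$ coordinates instead of $s$.

The results concern one inner step and convex functions of the weights. They do not cover deep networks or entropy regularizers. The lower bounds are worst-case statements whose hard instances have large nonzero entries. They do not exclude nonconvex outer penalties, or penalties designed from the full Hessian.

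# Supplementary Material

## A. Theoretical Analysis

Throughout, $\Delta=\hat w-\theta$. We use four standard facts.

- **(G1)** If $f$ is 1-Lipschitz, then $\operatorname{Var}f(\xi)\le1$ and $\mathbb P(f(\xi)-\mathbb Ef(\xi)\ge x)\le e^{-x^2/2}$ [3].
- **(G2)** The Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures [16].
- **(G3)** For closed $\mathcal C$, $\mathbb E\operatorname{dist}^2(\xi,\mathcal C)\le2\log(1/\mathbb P(\xi\in\mathcal C))$. This is the transport inequality of [18], applied to $\xi$ conditioned on $\mathcal C$.
- **(G4)** If $n\ge d+x$, the second-moment matrix $\hat H$ of $n$ samples from $N(0,H)$ satisfies $\|H^{-1/2}\hat HH^{-1/2}-I\|\le C\sqrt{(d+x)/n}$ with probability at least $1-2e^{-x}$ [20, Theorem 4.6.1].

### A.1. Lemmas

**Lemma 1.** *Let $P\succ0$, $A+A^\top\succ0$, $t>0$ and $\hat g\in\partial R(\hat w)$. Let $w_{k+1}=w_k-\beta_kG_k$, where $\|G_k\|/(1+\|w_k-\hat w\|)$ is bounded by a constant and*
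$$\mathbb E[G_k\mid\text{past}]=P\big(A(w_k-\hat w)+t(g_k-\hat g)\big),\qquad g_k\in\partial R(w_k).$$
*If $\beta_k\to0$ and $\sum_k\beta_k=\infty$, then $\mathbb E\|w_k-\hat w\|^2\to0$.*

*Proof.* Put $D_k=\mathbb E\|w_k-\hat w\|^2_{P^{-1}}$. Expand the square and use $\langle g_k-\hat g,w_k-\hat w\rangle\ge0$. For some $b,b'>0$ this gives
$$D_{k+1}\le(1-2b\beta_k)D_k+b'\beta_k^2(1+D_k).$$
Fix $\eta>0$. For all large $k$ it follows that $D_{k+1}-\eta\le(1-b\beta_k)(D_k-\eta)$. Hence $\limsup D_k\le\eta$. □

**Lemma 2.** *Let $0\prec W\preceq I$, and let $\zeta$ be centered Gaussian with covariance at most $\nu^2W$. Let $\|\theta\|_0\le s$, $1\le k\le d$ and $t=\nu\sqrt{2\log(ed/k)}$. If $W\Delta+tg=\zeta$ with $g\in\partial\|\hat w\|_1$, then*
$$\mathbb E\|\Delta\|_W^2\le3\nu^2\big(s+2k+2\|\operatorname{sign}\theta\|^2_{W^{-1}}\log(ed/k)\big).$$

*Proof.* For any subgradient $g^\circ$ at $\theta$, monotonicity gives $\langle\zeta-W\Delta-tg^\circ,\Delta\rangle\ge0$. Therefore
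$$\|\Delta\|_W\le\|\zeta-tg^\circ\|_{W^{-1}}.\tag{6}$$

Write $\zeta=\nu W^{1/2}U\xi$ with $\|U\|\le1$, and put $r=t/\nu$. Let $\Pi$ be the orthogonal projection onto the span of $\{W^{1/2}e_j:\theta_j\ne0\}$, and define
$$\mathcal C=\{x:\|W^{1/2}(I-\Pi)Ux\|_\infty\le r\}.$$
The $d$ linear forms defining $\mathcal C$ have norm at most one. By (G2),
$$\mathbb P(\xi\in\mathcal C)\ge(1-e^{-r^2/2})^d=\big(1-\tfrac k{ed}\big)^d\ge e^{-k}.$$
By (G3), the nearest point $\xi_0\in\mathcal C$ satisfies $\mathbb E\|\xi-\xi_0\|^2\le2k$.

The vector $W^{1/2}(I-\Pi)U\xi_0/r$ has entries in $[-1,1]$ and vanishes on the support of $\theta$. Adding $\operatorname{sign}\theta$ to it gives a valid $g^\circ$. Then (6) yields
$$\|\Delta\|_W\le\nu\|\Pi U\xi\|+\nu\|\xi-\xi_0\|+t\|\operatorname{sign}\theta\|_{W^{-1}}.$$
Square, take expectations, and use $\operatorname{rank}\Pi\le s$. □

The lower bounds rest on the next two lemmas. For convex $\Omega$, let $\Gamma_B(\theta)$ be the closed convex cone generated by zero and all subgradients of $\Omega$ at points within distance $B$ of $\theta$. This cone contains the penalty's gradient for every coefficient, averaged over any weights near $\theta$.

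Lemma 3 says that the cones at two distant points cannot each point toward the other. The idea is that of the weak axiom of revealed preference [15].

**Lemma 3.** *Fix a convex $\Omega$, vectors $u,u'$, and $B,\eta>0$. For all sufficiently large $M$, there is no pair $g\in\Gamma_B(Mu)$, $g'\in\Gamma_B(Mu')$ with*
$$\min\{\langle g,u'\rangle,\langle g,u'-2u\rangle\}>\eta\|g\|,\qquad\min\{\langle g',u\rangle,\langle g',u-2u'\rangle\}>\eta\|g'\|.$$

*Proof.* We may assume that some subgradient of $\Omega$ has positive inner product with $u$, and that some subgradient does with $u'$. Otherwise no such pair exists for any $M$. Thus $\Omega$ has affine minorants growing along $u$ and along $u'$. Take $M\ge3B/\eta$ so large that, on the balls of radius $B$ around $Mu$ and $Mu'$,
$$\Omega\ge\Omega_0:=\max_{\|x\|\le4B}\Omega(x).$$

Suppose that a pair exists. The conditions are open and scale invariant. We may therefore take $g=\sum_j\pi_jg_j$ to be a finite convex combination, with $g_j\in\partial\Omega(x_j)$ and $\|x_j-Mu\|\le B$. Put $\bar x=\sum_j\pi_jx_j$ and $V=\sum_j\pi_j\Omega(x_j)$. Define $\bar x'$ and $V'$ from $g'$ in the same way. By symmetry, assume $V'\le V$.

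Apply the subgradient inequality at each $x_j$ with displacement $\frac12\bar x'-\bar x$, and then use convexity:
$$\begin{aligned}V+\langle g,\tfrac12\bar x'-\bar x\rangle&\le\sum_j\pi_j\,\Omega\big(\tfrac12\bar x'+\tfrac12\cdot2(x_j-\bar x)\big)\\&\le\tfrac12\Omega(\bar x')+\tfrac12\Omega_0\le\tfrac12V'+\tfrac12\Omega_0\le V.\end{aligned}$$
So $\langle g,\bar x'-2\bar x\rangle\le0$. On the other hand,
$$\langle g,\bar x'-2\bar x\rangle\ge M\langle g,u'-2u\rangle-3B\|g\|>0,$$
which is a contradiction. □

We now define the hard Hessians. Let $d_0=\lfloor d/2\rfloor$. For $\varepsilon\in\{\pm1\}^{d_0}$, let $H_\varepsilon$ have

- *steep* eigenvectors $(e_{2j-1}+\varepsilon_je_{2j})/\sqrt2$, with eigenvalue $L$;
- *flat* eigenvectors $(e_{2j-1}-\varepsilon_je_{2j})/\sqrt2$, with eigenvalue $\mu$.

If $d$ is odd, give $e_d$ the eigenvalue $(L+\mu)/2$.

**Lemma 4.** *Let $d\ge1600$ and $2\le s\le d$. Let $\varphi\ge0$ be a function with $\varphi(L)=a^2$, $a>0$. There is a number $\rho$, depending only on $a,L,\kappa,s,d$, with $\rho^2\ge ca^2\Psi/L$ and the following property.*

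*For every selection rule and every $B>0$, there are $H=H_\varepsilon$ and an $s$-sparse $\theta$, with $\operatorname{sign}\theta$ in the flat eigenspace, such that $\zeta\sim N(0,\varphi(H))$ satisfies*
$$\mathbb P\big(\operatorname{dist}_{H^{-1}}(\zeta,\Gamma_B(\theta))\ge\rho\big)\ge\tfrac1{40}.$$
*Here the cone is that of $\Omega_H$. If $H^{-1}\varphi(H)\preceq(32a^2/L)I$, the probability is also at least $1-40e^{-c\Psi}$.*

*Proof.* **Step 1: two Hessians with the same regularizer.** Some regularizer $\Omega$ is assigned to a fraction at least $e^{-d/32}>e^{-d_0/8}$ of the sign patterns. By Hoeffding's inequality, a Hamming ball of radius $d_0/4$ contains a fraction at most $e^{-d_0/8}$. Hence $\Omega$ is assigned to two patterns $\varepsilon,\varepsilon'$ that differ on a set $\mathcal I$ of $N=\lceil d_0/4\rceil\ge200$ indices.

For $j\in\mathcal I$, let $p_j$ and $q_j$ be the steep and flat vectors of $\varepsilon$. For $\varepsilon'$ their roles are exchanged.

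**Step 2: parameters.** Put
$$s_0=\min\{\lfloor s/2\rfloor,\lfloor N/200\rfloor\},\qquad k=\min\{\lfloor\kappa s_0\rfloor,\lfloor N/200\rfloor\}.$$
Then $1\le s_0\le k\le\kappa s_0$ and $k\asymp\min\{\kappa s,d\}$. Define $r$ by $\mathbb P(\xi_1>r)=50k/N\le\frac14$. The Gaussian tail lower bound and $r>0.67$ give $r^2\ge c\log(ed/k)$. Set
$$\rho_0=\frac{ar}{50}\sqrt{\frac kL},\qquad\rho=\frac{\rho_0}2.$$
Then $\rho^2\ge ca^2\Psi/L$.

We first prove the bound $\frac1{40}$ with $\rho_0$ in place of $\rho$. Suppose that it fails for both Hessians and for all permitted $\theta$.

**Step 3: place each signal where the other problem has large noise.** Draw independent $\zeta\sim N(0,\varphi(H_\varepsilon))$ and $\zeta'\sim N(0,\varphi(H_{\varepsilon'}))$. Let $T\subset\mathcal I$ index the $k$ largest values of $\langle\zeta,p_j\rangle$. Let $T'\subset\mathcal I$ index the $k$ largest values of $\langle\zeta',q_j\rangle$. Independently choose uniform $s_0$-element subsets $S'\subset T$ and $S\subset T'$, and put
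$$u=\sum_{j\in S}q_j,\qquad u'=\sum_{j\in S'}p_j.$$
Then $u$ is $s$-sparse, flat for $\varepsilon$, and **independent of $\zeta$**. The same holds for $u'$, $\varepsilon'$ and $\zeta'$.

Choose $B'$ so that $\|\zeta\|$ and $\|\zeta'\|$ each exceed $B'$ with probability at most $\frac1{40}$. Put $\eta=0.1\,s_0ar/(B'+\sqrt L\rho_0)$. Fix $M$ large enough for Lemma 3 to apply to all of the finitely many possible pairs $(u,u')$.

Let $g$ be the point of $\Gamma_B(Mu)$ nearest to $\zeta$ in the $H_\varepsilon^{-1}$-norm. Define $g'$ symmetrically.

**Step 4: a good event.** Each of the following fails with probability at most $\frac1{40}$.

1. $\|\zeta\|\le B'$.
2. $\|g-\zeta\|_{H_\varepsilon^{-1}}<\rho_0$. This follows from the supposition, since $u$ is independent of $\zeta$.
3. $\langle\zeta,p_j\rangle\ge ar$ for all $j\in T$. The number of $j\in\mathcal I$ above this level is binomial with mean $50k$. By Chebyshev's inequality, it is below $k$ with probability at most $50k/(49k)^2<\frac1{40}$.
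4. $\sum_{j\in S'}|\langle g-\zeta,p_j\rangle|\le40s_0\|g-\zeta\|/\sqrt k$. Given $(\zeta,S)$, the vector $g$ is fixed and $S'$ is uniform in $T$. The conditional mean of the sum is thus at most $s_0\|g-\zeta\|/\sqrt k$, and Markov's inequality applies.

The same bounds hold for the four primed events.

The flat components of $\zeta$ and $\zeta'$ are symmetric, independent of each other, and independent of $(S,S')$. So with probability at least $\frac14$ we have both $\langle\zeta,u\rangle\le0$ and $\langle\zeta',u'\rangle\le0$. Since $\frac14>\frac8{40}$, there is an outcome on which all these events hold.

**Step 5: contradiction.** On that outcome $\|g-\zeta\|\le\sqrt L\rho_0$. Therefore
$$\langle g,u'\rangle\ge s_0ar-40s_0\rho_0\sqrt{L/k}=0.2\,s_0ar.$$
Since $u$ is flat and $k\le\kappa s_0$,
$$\langle g,u\rangle\le\rho_0\|u\|_{H_\varepsilon}=\rho_0\sqrt{\mu s_0}\le s_0\rho_0\sqrt{L/k}=0.02\,s_0ar.$$
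Both $\langle g,u'\rangle$ and $\langle g,u'-2u\rangle$ are thus at least $0.16\,s_0ar>\eta\|g\|$. The symmetric inequalities hold for $g'$. This contradicts Lemma 3.

**Step 6: concentration.** Take $(H,\theta)$ for which $f(\zeta)=\operatorname{dist}_{H^{-1}}(\zeta,\Gamma_B(\theta))$ is at least $\rho_0$ with probability at least $\frac1{40}$. Under the additional hypothesis, $f(\zeta)$ is a $\sqrt{32a^2/L}$-Lipschitz function of a standard Gaussian vector. Applying (G1) to the difference of two independent copies gives
$$\mathbb P(f\ge2\rho)\,\mathbb P(f<\rho)\le\exp\big(-L\rho^2/(128a^2)\big)\le e^{-c\Psi}.$$
Hence $\mathbb P(f<\rho)\le40e^{-c\Psi}$. □

### A.2. Main Results

#### A.2.1 Proof of Theorem 1

(a) Let $\bar z_{\mathcal D}$ be the mean of $\mathcal D$, and put $x=w+tJ^{-1}g$. Then $w_{i,\mathcal D}=Jx+\alpha H\bar z_{\mathcal D}$. So the value of (2) at $(w,g)$ equals its value at $x$ without the inner regularizer.

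The relation $J(x-w)\in t\,\partial R(w)$ is equivalent to $w=P_t(x)$. Hence $(w,g)\mapsto x$ is a bijection from the graph of $\partial R$ onto $\mathbb R^d$. This is Minty's parametrization [10], and the claim follows.

(b) By (4), the mean stochastic gradient is
$$JH\big(J(w-y)+tg\big)+\gamma tg=(JH+\gamma I)\big(W_\gamma(w-y)+tg\big),\qquad g=\operatorname{sign}(w).$$
The stated minimizer satisfies $W_\gamma(\hat w-y)+t\hat g=0$ for some $\hat g\in\partial\|\hat w\|_1$. Apply Lemma 1 with $P=JH+\gamma I$ and $A=W_\gamma$. □

#### A.2.2 Proof of Theorem 2

For admissible $t<0$, the convex functions $|t|R$ and $\frac12\|\cdot\|_J^2+tR$ have a smooth sum, so both are differentiable. By (4), for either sign of $t$, the point $\hat w$ is the unique minimizer in the Moreau envelope [11]
$$R_t(y)=\min_w\ \tfrac12\|w-y\|_J^2+tR(w).$$
By strong convexity, $\hat w$ is Lipschitz in $y$, and $\nabla R_t(y)=J(y-\hat w)=tg$.

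For $t>0$, the function $R_t$ is convex. For $t<0$ it is concave, being the infimum over $h$ of the concave functions $y\mapsto\frac12\|h\|_J^2+tR(y+h)$.

For a function $f$, write $\bar f(x)=\mathbb Ef(x+y-\theta)$. This smoothing preserves convexity and concavity. Gaussian integration by parts [17] gives
$$\mathbb E\big[(y-\theta)\nabla f(y)^\top\big]=\Sigma\,\nabla^2\bar f(\theta).\tag{7}$$
Since $J\Delta=J(y-\theta)-\nabla R_t(y)$, we obtain
$$\mathbb E\,\mathcal E(\hat w)-\mathbb E\,\mathcal E(y)=\tfrac12\mathbb E\|\nabla R_t(y)\|_H^2-\tfrac12\operatorname{tr}\big(\Lambda\,\nabla^2\bar R_t(\theta)\big).\tag{8}$$

(a) The trace in (8) is nonpositive. The first term is positive, because otherwise $0\in\partial R(y)$ for all $y$ and $R$ would be constant.

(b) Let $R$ be differentiable at $y$, as holds almost surely. Monotonicity and $\hat w-y=-tJ^{-1}g$ give $\|g\|_{J^{-1}}\le\|\nabla R(y)\|_{J^{-1}}$. Hence $\hat w\to y$ and $g\to\nabla R(y)$ as $t\downarrow0$.

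The gradient of $R$ has polynomial growth. By dominated convergence and (7), the difference (8) divided by $t$ tends to $-\frac12\operatorname{tr}(\Lambda\nabla^2\bar R(\theta))$. This limit is negative provided the positive semidefinite matrix $\nabla^2\bar R(\theta)$ is nonzero. For an independent copy $y'$ of $y$,
$$\operatorname{tr}\big(\Sigma\nabla^2\bar R(\theta)\big)=\tfrac12\mathbb E\langle\nabla R(y)-\nabla R(y'),y-y'\rangle.$$
If this vanished, $R$ would agree almost everywhere with one of its tangent planes and would be affine.

(c) Choose $u$ with $u^\top\Lambda u<0$, and let $R(w)=\frac12\langle u,w\rangle^2$. Then $\hat w=(J+tuu^\top)^{-1}Jy$, so the expected error is smooth near $t=0$. By the limit computed in (b), its derivative there is $-\frac12u^\top\Lambda u>0$.

For the L2-Norm, $\nabla^2\bar R_t=tJ(J+tI)^{-1}$ and $\nabla^2\bar R=I$. Every positive definite $X$ commuting with $H$ has $\operatorname{tr}(\Lambda X)=2\operatorname{tr}(\Sigma JHX)>0$. So the arguments for (a) and (b) apply without a condition on $\Lambda$. □

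#### A.2.3 Proof of Theorem 3

By Theorem 1, $J\Delta+tg=\zeta$, where $\zeta=J(y-\theta)$ has covariance at most $2vI$. Also $\mathcal E(\hat w)\le\frac L2\|\Delta\|_J^2$.

(a) Inequality (6) uses only monotonicity, so it holds for any convex $R$. With $W=J$ it gives $\mathcal E(\hat w)\le L\operatorname{dist}^2(\zeta,t\,\partial R(\theta))$. The right side is convex in $\zeta$. By Jensen's inequality, its mean does not decrease when we add independent Gaussian noise to raise the covariance to $2vI$.

(b) Apply Lemma 2 with $W=J$, $\nu^2=4v$ and $k=s$. Since $\|\operatorname{sign}\theta\|_{J^{-1}}^2\le2s$, we get $\mathbb E\|\Delta\|_J^2\le84v\,\psi(s)$.

(c) Take $H=LI$, $C_1=\tau^2I$ and $C_2=\sigma^2I$. The mean of all samples is sufficient for $\theta$ and has law $N(\theta,v'I)$ with $v'\ge v/2$. The minimax squared error for an $s$-sparse mean in this model is at least $cv'\psi(s)$; see [13, Theorem 1(b) and Proposition 1]. Finally, $Q\succeq\frac L4I$. □

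#### A.2.4 Proof of Theorem 4

(a) Take $H=H_\varepsilon$, $C_1=\tau^2I$ and $C_2=\sigma^2I$. By (4), a minimizer satisfies
$$\lambda\operatorname{avg}g_{i,\mathcal D}=A(y-\hat w)=\zeta-A\Delta,\qquad g_{i,\mathcal D}\in\partial\Omega_H(x_{i,\mathcal D}),\tag{9}$$
where $\zeta=A(y-\theta)$. Here $A=Q$ for the meta-weights and $A=JH$ for the adapted weights.

The covariance of $\zeta$ is a function $\varphi(H)$ with $a^2=\varphi(L)\ge L^2v/16$. It satisfies $H^{-1}\varphi(H)\preceq2LvI\preceq(32a^2/L)I$. So Lemma 4 applies, with $\rho^2\ge cLv\Psi$.

Choose $B_1$ so that all samples lie within distance $B_1$ of $\theta$, except with probability at most $\min\{\frac1{80},e^{-c\Psi}\}$. This choice does not depend on $\theta$ or $\varepsilon$. Let $(H,\theta)$ be given by Lemma 4 for $B=B_1+\rho/\sqrt\mu$.

Suppose that the samples lie in this ball and that $\|\Delta\|_H<\rho$ for some $\lambda$. Then $\|\Delta\|<\rho/\sqrt\mu$. Since
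$$w_{i,\mathcal D}-\theta=J\Delta+\alpha H(\bar z_{\mathcal D}-\theta),$$
all the points $x_{i,\mathcal D}$ are within distance $B$ of $\theta$. The left side of (9) therefore belongs to $\Gamma_B(\theta)$, and
$$\operatorname{dist}_{H^{-1}}(\zeta,\Gamma_B(\theta))\le\|A\Delta\|_{H^{-1}}\le\|\Delta\|_H<\rho.$$
This is impossible on the event of Lemma 4. So with the stated probability, every $\lambda$ has $\mathcal E(\hat w_\lambda)\ge\frac18\|\Delta\|_H^2\ge\rho^2/8$.

(b) If $\kappa s>d$, take $\lambda=0$. Otherwise write the optimality condition as $W\Delta+(\lambda/L)g=W(y-\theta)$ with $W=Q/L$. The right side has covariance at most $2vW$, and $\|\operatorname{sign}\theta\|^2_{W^{-1}}\le4\kappa s$. Apply Lemma 2 with $\nu^2=2v$ and $k=\kappa s$, taking $\lambda/L$ to be its threshold. This gives $\mathbb E\,\mathcal E(\hat w)=\frac L2\mathbb E\|\Delta\|_W^2\le33Lv\,\psi(\kappa s)$. □

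#### A.2.5 Proof of Theorem 5

(a) Put $G=(I+\mu H^{-1})^{-1}$ and $W=W_\mu$. All these matrices commute. Comparing eigenvalues gives
$$\tfrac14G\preceq W\preceq I,\qquad WJ^{-1}\preceq G,\qquad Q\preceq2LW.$$
On $\mathcal P^+$, equation (5) gives $J\Sigma J\preceq2vG^{-1}$. So $\zeta=W(y-\theta)$ has covariance at most $2vWJ^{-1}\preceq4vW$. Moreover,
$$\|\operatorname{sign}\theta\|_{W^{-1}}^2\le4\big(s+\mu\|\operatorname{sign}\theta\|_{H^{-1}}^2\big)\le8s.$$
Lemma 2 with $\nu^2=4v$ and $k=s$ proves the claim.

(b) We apply Lemma 4 to the inverse Hessian. Let $H^{-1}$ range over the hard matrices with steep eigenvalue $L'=d/L$ and flat eigenvalue $1/L$. Their condition number is $d$, so the quantity $\Psi$ in the lemma equals $d$.

Take $C_1=0$ and $C_2=\sigma^2\mu H^{-1}$. By (5), the covariance of $\zeta=J(y-\theta)$ is a function of $H^{-1}$, with $a^2\ge\sigma^2\mu L'/(mn)$. Hence $\rho^2\ge c\mu\sigma^2d/(mn)$.

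Use the cone of $R_H$ and take $B=\rho\sqrt{L'}$. The resulting $\theta$ has $\|\operatorname{sign}\theta\|^2_{H^{-1}}\le s/L$, so the environment lies in $\mathcal P^+$.

If $\|\Delta\|_H<\rho$ for some $t\ge0$, then $\|\Delta\|<B$, and so $\zeta-J\Delta=tg\in\Gamma_B(\theta)$. This gives $\operatorname{dist}_H(\zeta,\Gamma_B(\theta))\le\|J\Delta\|_H<\rho$. By Lemma 4, with probability at least $\frac1{40}$, every $t\ge0$ therefore has $\mathcal E(\hat w_t)\ge\rho^2/8$. □

### A.3. Further Analysis

#### A.3.1 Proof of Theorem 6

Let $Z(p_1,\dots,p_m)=\arg\min_x\sum_ih_i(x-p_i)$. The functions $h_i$ are strongly convex by condition 2. The implicit function theorem gives
$$\frac{\partial Z}{\partial p_i}=\Big(\sum_jH^{-1}\nabla^2h_j\Big)^{-1}H^{-1}\nabla^2h_i,\qquad\Big\|\frac{\partial Z}{\partial p_i}\Big\|\le\frac{4/3}{2m/3}=\frac2m.\tag{10}$$

Let $Y(w)$ be the value of $Z$ at $p_i=b_i+\alpha\nabla f_i(w-a_i)$. Equation (3) says that $w+tg=Y(w)$. Equivalently, $w=\operatorname{prox}_{tR}(Y(w))$, where $\operatorname{prox}_{tR}$ is the Euclidean proximal map.

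This map is nonexpansive. By (10), $Y$ is Lipschitz with constant $2\alpha L_0\le\frac12$. The contraction principle gives a unique equilibrium, and
$$\|\Delta\|\le2\,\|\operatorname{prox}_{tR}(\theta+X)-\theta\|,\qquad X=Y(\theta)-\theta.$$

Write $a_i-\theta=U_i\xi_i$ and $b_i-\theta=V_i\xi_i$, with independent standard Gaussian vectors $\xi_i$ and $\|U_i\|,\|V_i\|\le\nu$. Since the losses are even, $X$ is an odd function of $(\xi_1,\dots,\xi_m)$, so $\mathbb EX=0$. By (10), it is Lipschitz with constant
$$\frac2m(1+\alpha L_0)\,\nu\sqrt m\le\nu':=\frac{5\nu}{2\sqrt m}.$$
By (G1), $\mathbb EX_j^2\le\nu'^2$ and $\mathbb P(|X_j|>x)\le2e^{-x^2/(2\nu'^2)}$.

For the L1-Norm, the proximal map is soft thresholding at $t=\nu'\sqrt{2\log(ed/s)}$. A coordinate in the support of $\theta$ contributes at most $2\nu'^2+2t^2$ to its mean squared error. Any other coordinate contributes
$$\mathbb E(|X_j|-t)_+^2\le4\nu'^2e^{-t^2/(2\nu'^2)}=\frac{4\nu'^2s}{ed}.$$
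The total is at most $8\nu'^2\psi(s)$. Hence $\mathbb E\|\Delta\|^2\le32\nu'^2\psi(s)=200\nu^2\psi(s)/m$. □

#### A.3.2 Proof of Theorem 7

Let $H_i^{\rm in},H_i^{\rm out}$ be the empirical second-moment matrices of the two pools of task $i$, and let $a_i,b_i$ be their least-squares fits. The query gradient is affine. Averaging over $K$-subsets in the loss term of (3) is therefore the same as using the whole support pool.

By (G4), with probability at least $0.998$, all $2m$ matrices satisfy
$$\|H^{-1/2}H_i^{\rm in/out}H^{-1/2}-I\|\le\omega:=C\sqrt{(d+\log m)/n}\le\frac1{3\sqrt\kappa}.$$
We condition on inputs in this event.

(a) Take $f_i=\frac12\|\cdot\|^2_{H_i^{\rm in}}$ and $h_i=\frac12\|\cdot\|^2_{H_i^{\rm out}}$. We have $\|H^{-1}H_i^{\rm out}-I\|\le\sqrt\kappa\,\omega\le\frac13$, and we may take $L_0=4L/3$. The pairs $(a_i,b_i)$ are independent and Gaussian. Each component has mean $\theta$ and covariance at most
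$$\Big(\tau^2+\frac{3\sigma_0^2}{2n\mu}\Big)I\preceq2\tau^2I.$$
Theorem 6 and Markov's inequality give the error bound.

For convergence, apply Lemma 1 with $P=\operatorname{avg}H_i^{\rm out}$ and $A=I-\alpha P^{-1}\operatorname{avg}(H_i^{\rm out}H_i^{\rm in})$. By (10), $\|A-I\|\le\frac12$.

(b) Equation (3) reads $\lambda\operatorname{avg}g_{i,\mathcal D}=\zeta_n-A_n\Delta$, where
$$A_n=\operatorname{avg}H_i^{\rm out}(I-\alpha H_i^{\rm in}),\qquad\zeta_n=\operatorname{avg}H_i^{\rm out}\big[b_i-\theta-\alpha H_i^{\rm in}(a_i-\theta)\big].$$
On the conditioning event, $\|H^{-1/2}A_nH^{-1/2}\|\le\frac43(1+\frac43\alpha L)\le2$.

Put $\zeta=JH\operatorname{avg}(\theta_i-\theta)$. It is independent of the inputs and has covariance $\tau^2J^2H^2/m$. Both conclusions of Lemma 4 apply to it, with $\rho^2\ge cL\tau^2\Psi/m$.

In $\zeta_n-\zeta$, the matrix multiplying $\theta_i-\theta$ inside the average is
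$$(H_i^{\rm out}-H)(I-\alpha H_i^{\rm in})-\alpha H(H_i^{\rm in}-H).$$
After multiplication by $H^{-1/2}$ on the left, its norm is at most $2\omega\sqrt L$. The label noise of each task contributes an independent centered term. After multiplication by $H^{-1/2}$, that term has covariance at most $(3\sigma_0^2/n)I$. Therefore
$$\mathbb E\|\zeta_n-\zeta\|_{H^{-1}}^2\le\frac dm\Big(4L\tau^2\omega^2+\frac{3\sigma_0^2}n\Big).$$
By the assumption on $n$ and Markov's inequality, $\|\zeta_n-\zeta\|_{H^{-1}}\le\rho/2$ with probability at least $0.998$.

Each $x_{i,\mathcal D}-\theta$ is an affine function of $\Delta$, and the law of its coefficients does not depend on $\theta$. There are finitely many episodes and finitely many Hessians $H_\varepsilon$. We can thus choose $B$, independently of $\theta$ and $\varepsilon$, such that with probability at least $0.998$,
$$\|\Delta\|_H\le\rho\quad\text{implies}\quad\|x_{i,\mathcal D}-\theta\|\le B\text{ for all episodes}.$$
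Let $(H,\theta)$ be given by Lemma 4 for this $B$.

On these three events, an equilibrium with $\|\Delta\|_H<\rho/4$ would give
$$\operatorname{dist}_{H^{-1}}(\zeta,\Gamma_B(\theta))\le\|\zeta_n-\zeta\|_{H^{-1}}+2\|\Delta\|_H<\rho.$$
The three events together fail with probability less than $0.01$. By Lemma 4, every equilibrium has $\|\Delta\|_H\ge\rho/4$ with the stated probability. □
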